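# One Identity for the Optimality of Simplex Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype-anchored learning rests on an optimality theorem. For normalized features and prototypes, the minimal sample margin is largest exactly when the prototypes form a regular simplex and every feature equals its prototype. The same configurations minimize the margin-based softmax loss, provided that the data are balanced or the prototypes are anchored at a simplex. We give one short proof of all these statements, including uniqueness. We measure how far each logit gap falls below $k/(k-1)$, where $k$ is the number of classes, and observe that the class-balanced mean of these deficits is a sum of two squared terms. The margin statement follows at once. The loss statements need only one further step, the weighted AM–GM inequality.

## 1. Introduction

The last layer of a deep classifier compares a feature vector with one weight vector, or *prototype*, per class. Imperfect annotations can distort the arrangement of these prototypes. Zhou et al. (2022a), cited below as [PAL], therefore propose to fix the prototypes at the vertices of a regular simplex. Their justification solves two optimization problems.

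**Margin Maximization.** Among unit features and prototypes, the minimal sample margin is maximized exactly when the prototypes form a regular simplex and each feature coincides with its prototype [PAL, Lemma 3.1].

**Loss Minimization.** On balanced data, the margin-based loss with a common margin has the same optimal configurations [PAL, Theorem 3.2]. Once the prototypes are anchored, the features align with them for any class sizes [PAL, Theorems 4.1 and 4.2].

We take these statements together as the main theorem of [PAL]. That paper's results on calibration and label noise are separate and are not treated here.

The original arguments approach the two problems differently: the first through best packings of the sphere, the second through a chain of five estimates. In this work, we show that both problems are governed by a single quantity, which can be computed exactly. The paper contributes the following.

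- We prove the margin statement by expanding one square. No packing theorem is used.
- We deduce the loss statements from the same computation and one use of AM–GM. There is no constant to optimize, and one equality condition identifies the minimizers.
- As by-products, we determine which per-class margins make the simplex optimal on imbalanced data without anchoring, and we bound the feature error of approximate minimizers.

The complete proof of the main theorem is in Appendices A.1–A.3.

## 2. Related Works

### 2.1. Margin Maximization

The margin statement also appears in Zhou et al. (2022b, Proposition 2.3), where it is tied to the Tammes packing problem. Jiang et al. (2024) obtain it within a general theory of softmax codes. They determine the optimal prototypes, exclude classes with slack ("rattlers"), and derive the equality of features and prototypes by comparison with the Tammes problem. Alcala et al. (2026) extend that theory to $d+2\le k\le 2d$, where $d$ is the feature dimension. The classical simplex bound (Rankin, 1955) follows from expanding $\|\sum_j w_j\|^2$. Our identity extends this expansion to features that may differ from their prototypes.

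### 2.2. Loss Minimization

The optimal configuration is known as neural collapse (Papyan et al., 2020). Early optimality proofs are due to Lu and Steinerberger (2022) and to E and Wojtowytsch (2020). Yaras et al. (2022) treat normalized features with several samples per class, and Yang et al. (2022) treat a fixed simplex classifier.

Two earlier ideas are closest to our proof, and we claim neither. The linear lower bound on cross-entropy is due to Fang et al. (2021) and Zhu et al. (2021, Lemma D.5). Lemma 3.3 below is that bound, taken at the optimum. Centering the prototypes and then applying Young's inequality appears in Ji et al. (2022), and [PAL] also centers the prototypes. Lemma 3.2 is an exact form of this step. What we add is the formulation in deficits, in which the two steps suffice on their own and also solve the margin problem.

## 3. Preliminaries and Motivation

### 3.1. Preliminaries

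Throughout, $2\le k\le d+1$ and $\sigma=\frac{k}{k-1}$. The prototypes are $w_1,\dots,w_k\in\mathbb R^d$, with centroid $\bar w=\frac1k\sum_j w_j$. The features are $z_1,\dots,z_N\in\mathbb R^d$, with labels $y_i\in\{1,\dots,k\}$. Class $j$ has $n_j\ge1$ samples. The *class-balanced mean* of quantities $x_i$ is

$$
\mathbb E[x_i]=\frac1k\sum_{i=1}^N\frac{x_i}{n_{y_i}}.
$$

It is the ordinary mean when the data are balanced, that is, when all $n_j$ are equal.

**Margin-based Loss.** For a scale $s>0$ and real per-class margins $\alpha_1,\dots,\alpha_k$, the loss of sample $i$ and the risk are

$$
L_i=\log\Big(1+\sum_{j\ne y_i}e^{-s(w_{y_i}-w_j)^\top z_i-\alpha_{y_i}}\Big),
\qquad R=\frac1N\sum_{i=1}^N L_i .
$$

The softmax loss is the case $s=1$, $\alpha_j=0$.

**Sample Margin.** The minimal sample margin is

$$
\gamma_{\min}=\min_i\min_{j\ne y_i}\,(w_{y_i}-w_j)^\top z_i .
$$

**Simplex Prototypes.** The prototypes form a *simplex* if they are unit vectors with $w_j^\top w_l=-\frac1{k-1}=1-\sigma$ for all $j\ne l$. In that case $\|\sum_jw_j\|^2=k-k=0$, so $\bar w=0$. A simplex exists in $\mathbb R^d$: the vectors $\sqrt\sigma\,(e_j-\frac1k\mathbf 1)\in\mathbb R^k$ form one, and they span a space of dimension $k-1\le d$. A configuration is *collapsed* if the prototypes form a simplex and $z_i=w_{y_i}$ for all $i$.

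### 3.2. The Optimality Theorem

**Theorem 3.1** (Zhou et al., 2022a).

**(a)** *Over unit prototypes and unit features, the maximum of $\gamma_{\min}$ is $\sigma$. It is attained exactly at the collapsed configurations.*

**(b)** *Suppose that the data are balanced and all $\alpha_j$ are equal. Over unit prototypes and unit features, the minimizers of $R$ are exactly the collapsed configurations.*

**(c)** *Anchor the prototypes at a simplex, and let the class sizes, the margins $\alpha_j$ and $B>0$ be arbitrary. Over features with $\|z_i\|\le B$, the unique minimizer of $R$ is $z_i=Bw_{y_i}$. It attains the largest possible minimal sample margin, $B\sigma$.*

Parts (a) and (b) are [PAL, Lemma 3.1 and Theorem 3.2]. Part (c) with $B=1$ gives [PAL, Theorem 4.1], because the minimizer over the ball lies on the sphere. Part (c) for the softmax loss is [PAL, Theorem 4.2].

### 3.3. Margin Deficits

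In a collapsed configuration every logit gap equals $\sigma$. This suggests working with the *deficits*

$$
\delta_{ij}=\sigma-(w_{y_i}-w_j)^\top z_i\qquad(j\ne y_i).
$$

Then $\gamma_{\min}=\sigma-\max_{i,\,j\ne y_i}\delta_{ij}$. Since $(k-1)\sigma=k$ and $\sum_{j\ne y}(w_y-w_j)=k(w_y-\bar w)$, the total deficit of sample $i$ is

$$
D_i:=\sum_{j\ne y_i}\delta_{ij}=k\big(1-(w_{y_i}-\bar w)^\top z_i\big). \tag{1}
$$

A single $D_i$ can be negative, but their mean cannot.

**Lemma 3.2** (The deficit identity). *For unit prototypes and unit features,*

$$
\frac2k\,\mathbb E[D_i]=\mathbb E\big[\|z_i-w_{y_i}+\bar w\|^2\big]+\|\bar w\|^2. \tag{2}
$$

*Consequently $\mathbb E[D_i]\ge0$, and all deficits vanish if and only if the configuration is collapsed.*

Thus every configuration that is not collapsed has a positive deficit, which is part (a). To pass to the loss, put

$$
a_y=e^{-s\sigma-\alpha_y},\qquad
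\ell_y=\log\big(1+(k-1)a_y\big),\qquad
q_y=\frac{a_y}{1+(k-1)a_y}.
$$

Here $\ell_y$ is the loss of a class-$y$ sample in a collapsed configuration, and $q_y$ is the probability that the loss then assigns to each wrong class.

**Lemma 3.3** (The tangent bound). *For arbitrary prototypes and features in $\mathbb R^d$,*

$$
L_i\ \ge\ \ell_{y_i}+s\,q_{y_i}D_i, \tag{3}
$$

*with equality if and only if $\delta_{ij}=0$ for all $j\ne y_i$.*

The two lemmas explain why balance and anchoring have the same effect. Balance makes the last term of (3) nonnegative on average, by (2). Anchoring makes it nonnegative for each sample, by (1).

## 4. Applications of the Deficit Identity

The results of this section are not needed for Theorem 3.1.

### 4.1. Class-imbalanced Learning

Weighting the loss by inverse class frequencies restores collapse on imbalanced data (Li et al., 2026, Theorem 1). Inequality (3) shows that a per-class margin acts like the weight $q_y$, which leads to an exact criterion.

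**Proposition 4.1.** *Minimize $R$ over unit prototypes and unit features, with arbitrary class sizes and margins. If $n_jq_j$ does not depend on $j$, the minimizers are exactly the collapsed configurations. Otherwise, for $k\ge3$, no collapsed configuration is even a local minimizer.*

Explicitly, the condition says that $\alpha_j=\log(tn_j-k+1)-s\sigma$ for some $t>(k-1)/\min_jn_j$.

### 4.2. Approximate Minimizers

Pan and Cao (2023) show, in a related model, that a nearly optimal loss forces approximate collapse. Because (2) is exact, a bound of this kind for the features is immediate here.

**Proposition 4.2.** *In the setting of Theorem 3.1(b), write $\ell$ and $q$ for the common values of $\ell_y$ and $q_y$. Every configuration of unit vectors satisfies*

$$
\frac1N\sum_{i=1}^N\|z_i-w_{y_i}\|^2\le\frac{4\,(R-\ell)}{skq}.
$$

## 5. Comparison with Earlier Proofs

**Loss Minimization.** Table 1 lists the steps in the shortest proofs of part (b), or of its close variants, that we know. The third and fourth rows concern other normalizations, which accounts for some of their additional work.

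| Proof | Steps |
|---|---|
| [PAL, Appendix A.2] | Jensen twice, Cauchy–Schwarz twice, a centroid estimate, and five equality conditions |
| Lu and Steinerberger (2022), one sample per class | Jensen twice, the spectrum of a Kronecker product, Cauchy–Schwarz, and reduction to a symmetric problem |
| Fang et al. (2021); Zhu et al. (2021) | A linear bound and Young's inequality, each with a free constant, a centering estimate, and a choice of constants making all steps tight |
| Ji et al. (2022) | Jensen twice, Young's inequality, a centering estimate, and four equality conditions |
| This paper | AM–GM once, identity (2), and the single equality condition $\delta=0$ |

*Table 1. Steps used to characterize the minimizers on balanced data.*

**Margin Maximization.** Part (a) needs nothing beyond Lemma 3.2. It avoids the convex-hull distances, rattlers and packing results used by Jiang et al. (2024), whose theory is built for general $k$.

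It also avoids a faulty step in [PAL, Appendix A.1]. That argument takes the best feature to be the normalized difference between its prototype and the strongest competitor. However, the competitor depends on the feature. For a simplex with $k\ge3$ and the class-1 feature $z=(w_1-w_2)/\|w_1-w_2\|$, we have $w_3^\top z=0>w_2^\top z$, and the margin is only $\sqrt{\sigma/2}<\sigma$. The statement itself is correct, as our proof shows.

## 6. Conclusion

We proved the optimality theorem behind prototype-anchored learning from one expanded square and one application of AM–GM. The mean deficit is nonnegative, and this fact controls both the minimal sample margin and the loss. The assumption $k\le d+1$ serves only to ensure that a simplex exists. For larger $k$ both lemmas remain valid, but the deficits cannot all vanish, so the method does not identify the optimum.

## References

Alcala, J., Andreeva, R., Kobzar, V. A., Mixon, D. G., Na, S., Sule, S., and Xie, Y. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

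E, W. and Wojtowytsch, S. On the emergence of simplex symmetry in the final and penultimate layers of neural network classifiers. arXiv:2012.05420, 2020.

Fang, C., He, H., Long, Q., and Su, W. J. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 2021. arXiv:2101.12699.

Ji, W., Lu, Y., Zhang, Y., Deng, Z., and Su, W. J. An unconstrained layer-peeled perspective on neural collapse. *ICLR*, 2022. arXiv:2110.02796.

Jiang, J., Zhou, J., Wang, P., Qu, Q., Mixon, D., You, C., and Zhu, Z. Generalized neural collapse for a large number of classes. *ICML*, 2024. arXiv:2310.05351.

Li, Q., Xiao, H., Shen, L., and Huang, Y. Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753, 2026.

Lu, J. and Steinerberger, S. Neural collapse under cross-entropy loss. *Applied and Computational Harmonic Analysis*, 2022. arXiv:2012.08465.

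Pan, L. and Cao, X. Towards understanding neural collapse: The effects of batch normalization and weight decay. arXiv:2309.04644, 2023.

Papyan, V., Han, X. Y., and Donoho, D. L. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020. arXiv:2008.08186.

Rankin, R. A. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 1955.

Yang, Y., et al. Inducing neural collapse in imbalanced learning: Do we really need a learnable classifier at the end of deep neural network? *NeurIPS*, 2022. arXiv:2203.09081.

Yaras, C., Wang, P., Zhu, Z., Balzano, L., and Qu, Q. Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. *NeurIPS*, 2022. arXiv:2209.09211.

[PAL] Zhou, X., Liu, X., Zhai, D., Jiang, J., Gao, X., and Ji, X. Prototype-anchored learning for learning with imperfect annotations. *ICML*, 2022a. arXiv:2206.11602.

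Zhou, X., Liu, X., Zhai, D., Jiang, J., Gao, X., and Ji, X. Learning towards the largest margins. *ICLR*, 2022b. arXiv:2206.11589.

Zhu, Z., Ding, T., Zhou, J., Li, X., You, C., Sulam, J., and Qu, Q. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021. arXiv:2105.02375.

# Appendix

## A. Proofs of the Theorem and Propositions

### A.1. Proof for Lemma 3.2

Expanding the square with $\|z_i\|=\|w_{y_i}\|=1$ and using (1),

$$
\|z_i-w_{y_i}+\bar w\|^2+(2w_{y_i}-\bar w)^\top\bar w
=2-2(w_{y_i}-\bar w)^\top z_i=\frac2kD_i .
$$

Apply $\mathbb E$. Since $\mathbb E[w_{y_i}]=\bar w$, we obtain (2).

If all deficits vanish, (2) gives $\bar w=0$ and $z_i=w_{y_i}$ for all $i$. When $z_i=w_{y_i}$ for all $i$, we have $\delta_{ij}=w_{y_i}^\top w_j+\frac1{k-1}$, and these numbers all vanish exactly when the prototypes form a simplex. ∎

### A.2. Proof for Lemma 3.3

The weighted AM–GM inequality states that $\sum_rp_rx_r\ge\prod_rx_r^{p_r}$ for positive numbers $x_r$ and positive weights $p_r$ of sum one, with equality if and only if all $x_r$ are equal. With $y=y_i$, it gives

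$$
e^{L_i-\ell_y}
=\frac{1+\sum_{j\ne y}a_y\,e^{s\delta_{ij}}}{1+(k-1)a_y}
\ \ge\ \prod_{j\ne y}\big(e^{s\delta_{ij}}\big)^{q_y}
=e^{sq_yD_i}.
$$

One of the $k$ numbers being averaged is $1$. Hence equality holds exactly when every $e^{s\delta_{ij}}$ equals $1$. ∎

### A.3. Proof for Theorem 3.1

**(a)** By Lemma 3.2, a combination of all the deficits with positive coefficients is nonnegative. So either all deficits vanish or one is positive. In the first case the configuration is collapsed and $\gamma_{\min}=\sigma$. In the second it is not collapsed and $\gamma_{\min}<\sigma$.

**(b)** Here $R=\mathbb E[L_i]$, and $\ell_y=\ell$ and $q_y=q$ do not depend on $y$. By (3) and (2),

$$
R\ \ge\ \ell+sq\,\mathbb E[D_i]\ \ge\ \ell. \tag{4}
$$

The first inequality is strict unless all deficits vanish, and in that case both are equalities. By Lemma 3.2, $R=\ell$ holds exactly at the collapsed configurations.

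**(c)** Replacing $(z_i,s)$ by $(z_i/B,\,sB)$ preserves the loss and divides $\gamma_{\min}$ by $B$, so we may assume $B=1$. Since $\bar w=0$, (1) gives $D_i=k(1-w_{y_i}^\top z_i)$. If $z_i=w_{y_i}$, the deficits of sample $i$ vanish and $L_i=\ell_{y_i}$. At any other point of the unit ball $D_i>0$, so some $\delta_{ij}$ is positive, and $L_i>\ell_{y_i}$ by (3). Hence taking $z_i=w_{y_i}$ for all $i$ uniquely minimizes $R$ and uniquely maximizes $\gamma_{\min}$, with $\gamma_{\min}=\sigma$. ∎

### A.4. Proof for Proposition 4.1

Put $m_j=n_jq_j$ and $G=\sum_iq_{y_i}D_i$. Summing (3) gives, for arbitrary vectors,

$$
NR\ \ge\ \sum_i\ell_{y_i}+sG, \tag{5}
$$

with equality exactly when all deficits vanish. If all $m_j$ equal $m$, then $G=km\,\mathbb E[D_i]$, and the argument for Theorem 3.1(b) applies unchanged.

Conversely, let $k\ge3$, and suppose that a collapsed configuration is a local minimizer over unit vectors. The two sides of (5) are smooth, the inequality holds on the whole space, and equality holds at this configuration. Their gradients therefore agree there. By (1),

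$$
\frac Ns\,\nabla_{w_l}R=\nabla_{w_l}G=v-km_lw_l,
\qquad\text{where } v=\sum_jm_jw_j .
$$

Local minimality on the sphere makes this gradient a multiple of $w_l$. So $v$ is a multiple of every $w_l$. Since $|w_1^\top w_2|=\frac1{k-1}<1$, this forces $v=0$. Then, for every $l$,

$$
0=w_l^\top v=\sigma m_l-\frac1{k-1}\sum_jm_j,
$$

so all $m_l$ are equal. ∎

### A.5. Proof for Proposition 4.2

Average the inequality $\|z_i-w_{y_i}\|^2\le2\|z_i-w_{y_i}+\bar w\|^2+2\|\bar w\|^2$ over $i$. By (2) and (4),

$$
\mathbb E\big[\|z_i-w_{y_i}\|^2\big]\le\frac4k\,\mathbb E[D_i]\le\frac{4\,(R-\ell)}{skq}.
$$

Since the data are balanced, the left side is the ordinary mean. ∎
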